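# A Short Proof of Generic Convergence for Continuous Descent Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous, coercive, convex function on a Banach space which attains its minimum. Aizicovici, Reich and Zaslavski proved that for a generic pair formed by an initial point and a descent field (locally Lipschitz and bounded on bounded sets), the values of $f$ along the trajectory converge to the minimum in a stable way. We give a short, self-contained proof which uses neither the existence of trajectories nor their continuous dependence on the data. It also shows that a generic field works for all initial points, uniformly on the sublevel sets of $f$.

*Mathematics Subject Classification.* 37L99, 47J35, 54E52, 90C25.

*Key words and phrases.* Baire category, convex function, descent method, directional derivative.

## 1. Introduction

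This note concerns a theorem of Aizicovici, Reich and Zaslavski [2, Theorem 2.1] on the minimization of a convex function $f$ along solutions of $y'=Vy$. Reich and Zaslavski [5–7] had studied discrete and continuous descent methods for functions which are Lipschitz on bounded sets. In that setting most vector fields are *regular*, meaning that they decrease $f$ at a uniform rate on each bounded set where $f$ stays away from its infimum. The paper [1] treats well-posed problems and fields which are Lipschitz on bounded sets. In [2] the fields are only locally Lipschitz, the minimizer need not be unique, and $f$ need not be Lipschitz on bounded sets. The conclusion there concerns generic pairs of an initial point and a field. For later work on perturbations, approximate solutions and regular fields, see [3, 4, 8].

The proof in [2], which is the only one we know under these hypotheses, approximates $V$ by the field $V_\gamma x=Vx+\gamma(\bar x-x)$, where $\bar x$ minimizes $f$. Most of the work goes into the fields $W$ close to $V_\gamma$. A reference trajectory is obtained from a global existence theorem, and a Lipschitz constant for the field is found on a neighborhood of the closed convex hull of an initial arc. A continuation argument with Gronwall's inequality then keeps the trajectories of $W$ close to that arc [2, Proposition 2.1, Lemmata 4.5 and 4.6].

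We replace all these steps by the identity

$$Wx=Vx+\gamma(p-x),\qquad\text{where } p=\bar x+\gamma^{-1}(Wx-V_\gamma x).$$

It says that a small error in the field merely moves the target $\bar x$ to a nearby point $p$. Since $f$ is continuous at $\bar x$, the point $p$ is almost a minimizer. Hence the convexity estimate which handles $V_\gamma$ also handles $W$, and no two trajectories have to be compared.

The field $V_\gamma$, the estimate for $V_\gamma$ itself and the form of the category argument are taken from [1, 2]. Integrating a uniform rate of descent is the method used for regular fields in [7]. Testing a convexity inequality against a whole ball around a minimizer is a classical device in the analysis of the subgradient method; see [10, Chapter 2]. Our contribution is to use this device to absorb the perturbation of the field.

We work in the setting of [2]. Thus $(X,\|\cdot\|)$ is a Banach space and $f:X\to\mathbb R$ is convex and continuous, with the following two properties:

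**C(i)** $f(x)\to\infty$ as $\|x\|\to\infty$;

**C(ii)** $f$ attains its minimum over $X$ at some point $\bar x$.

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, abbreviate $B(0,r)$ to $B(r)$, and put

$$f^0(x,u)=\lim_{h\to0^+}\frac{f(x+hu)-f(x)}{h},\qquad x,u\in X.$$

A mapping $V:X\to X$ belongs to the class $\mathcal A$ if it is locally Lipschitz, is bounded on every bounded set, and satisfies $f^0(x,Vx)\le0$ at every $x\in X$. A *trajectory* of $V$ is a continuously differentiable mapping $y:[0,\infty)\to X$ with $y'(t)=Vy(t)$ for all $t\ge0$.

In the *weak topology* of $\mathcal A$, a base of neighborhoods of $V$ is formed by the sets

$$\{W\in\mathcal A:\ \|Wx-Vx\|\le\delta\ \text{ for all }x\in B(R)\},\qquad R,\delta>0.\tag{1.1}$$

The *strong topology* is obtained by also requiring in (1.1) that $W-V$ be $\delta$-Lipschitz on $B(R)$. Taking products with the norm topology of $X$ gives the weak and the strong topology of $X\times\mathcal A$.

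Section 2 contains the statement of the theorem, Section 3 an elementary mean value inequality, and Section 4 the proof.

## 2. The main result

Part (b) below contains Theorem 2.1 of [2] in full. It adds the information that the generic set can be taken of the form $X\times\mathcal G$, so that no initial point is excluded.

**Theorem 2.1.** *Let $f:X\to\mathbb R$ be convex and continuous, and let C(i) and C(ii) hold. Then there is a set $\mathcal G\subset\mathcal A$, the intersection of countably many weakly open and strongly dense subsets of $\mathcal A$, with the following properties.*

*(a) Given $V\in\mathcal G$, $M\in\mathbb R$ and $\epsilon>0$, there are a weak neighborhood $\mathcal N$ of $V$ and $T_0>0$ such that every trajectory $y$ of any $W\in\mathcal N$ with $f(y(0))\le M$ satisfies*

$$f(y(t))\le f(\bar x)+\epsilon\quad\text{for all }t\ge T_0.\tag{2.1}$$

*(b) The set $\mathcal F=X\times\mathcal G$ is the intersection of countably many weakly open and strongly dense subsets of $X\times\mathcal A$. Given $(z,V)\in\mathcal F$ and $\epsilon>0$, there are a weak neighborhood $\mathcal U$ of $(z,V)$ and $T_0>0$ such that (2.1) holds whenever $(\xi,W)\in\mathcal U$ and $y$ is a trajectory of $W$ with $y(0)=\xi$.*

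## 3. An auxiliary result

We use three textbook facts about a continuous convex function $f$ on a Banach space (see [9, Section 1]):

- $f$ is locally Lipschitz;
- for each $x$, the function $f^0(x,\cdot)$ is finite, subadditive and positively homogeneous;
- $f^0(x,p-x)\le f(p)-f(x)$ for all $x,p\in X$.

The last two, together with $f^0(x,Vx)\le0$, give

$$f^0\bigl(x,Vx+\gamma(p-x)\bigr)\le\gamma\bigl(f(p)-f(x)\bigr)\qquad(V\in\mathcal A,\ \gamma>0,\ x,p\in X).\tag{3.1}$$

The first gives the following standard form of the chain rule (compare [7, Proposition 3.1]).

**Proposition 3.1.** *Let $y$ be a trajectory of $W\in\mathcal A$, let $0\le s\le t$, and suppose that $f^0(y(\tau),Wy(\tau))\le c$ for all $\tau\in[s,t]$. Then*

$$f(y(t))\le f(y(s))+c(t-s).$$

*In particular, since $c=0$ is always admissible, $f\circ y$ is nonincreasing.*

*Proof.* Because $f$ is Lipschitz near $y(\tau)$, we have

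$$f(y(\tau+h))=f\bigl(y(\tau)+hWy(\tau)\bigr)+o(h)\quad\text{as }h\to0^+.$$

So the right derivative of $f\circ y$ at $\tau$ equals $f^0(y(\tau),Wy(\tau))$. The function $f\circ y$ is locally Lipschitz, hence absolutely continuous on $[s,t]$, and the inequality follows by integration. ∎

## 4. Proof of Theorem 2.1

Subtracting a constant from $f$, we may assume that $f(\bar x)=0$, so that $f\ge0$. For $V\in\mathcal A$ and $\gamma>0$, define

$$V_\gamma x=Vx+\gamma(\bar x-x),\qquad x\in X.$$

**Lemma 4.1.** *The fields $V_\gamma$, with $V\in\mathcal A$ and $\gamma>0$, form a strongly dense subset of $\mathcal A$.*

*Proof.* The mapping $V_\gamma-V$ is $\gamma$-Lipschitz on $X$, and its norm on $B(R)$ is at most $\gamma(\|\bar x\|+R)$. By (3.1) with $p=\bar x$, we have $f^0(x,V_\gamma x)\le-\gamma f(x)\le0$ for every $x$. Hence $V_\gamma\in\mathcal A$, and $V_\gamma\to V$ strongly as $\gamma\to0^+$. ∎

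**Lemma 4.2.** *Let $V\in\mathcal A$ and $\gamma,M,\epsilon>0$. Then $V_\gamma$ has a weak neighborhood $\mathcal N$ such that every trajectory $y$ of any $W\in\mathcal N$ with $f(y(0))\le M$ satisfies*

$$f(y(t))\le\epsilon\quad\text{for all }t\ge 2M/(\gamma\epsilon).$$

*Proof.* By C(i), the set $\{f\le M\}$ lies in some ball $B(R)$. By the continuity of $f$ at $\bar x$, there is $r>0$ such that $f\le\epsilon/2$ on $B(\bar x,r)$. Put

$$\mathcal N=\{W\in\mathcal A:\ \|Wx-V_\gamma x\|\le\gamma r\ \text{ for all }x\in B(R)\}.$$

Let $W\in\mathcal N$, and let $x\in X$ satisfy $\epsilon\le f(x)\le M$. Then $x\in B(R)$, so the point

$$p=\bar x+\gamma^{-1}(Wx-V_\gamma x)$$

lies in $B(\bar x,r)$. Since $Wx=Vx+\gamma(p-x)$, inequality (3.1) yields

$$f^0(x,Wx)\le\gamma\bigl(f(p)-f(x)\bigr)\le-\gamma\epsilon/2.\tag{4.1}$$

Now let $y$ be a trajectory of $W$ with $f(y(0))\le M$, and suppose that $f(y(t))>\epsilon$ for some $t\ge0$. As $f\circ y$ is nonincreasing, $\epsilon\le f(y(\tau))\le M$ for all $\tau\in[0,t]$. By (4.1) and Proposition 3.1,

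$$0<f(y(t))\le M-\gamma\epsilon t/2.$$

Therefore $t<2M/(\gamma\epsilon)$. ∎

*Completion of the proof of Theorem 2.1.* For each integer $n\ge1$, let $\mathcal G_n$ be the union of all weakly open sets $\mathcal N\subset\mathcal A$ with the following property:

**(P$_n$)** There is $T>0$ such that every trajectory $y$ of any $W\in\mathcal N$ with $f(y(0))\le n$ satisfies $f(y(t))\le1/n$ for all $t\ge T$.

The set $\mathcal G_n$ is weakly open. It contains every $V_\gamma$, because the interior of the neighborhood given by Lemma 4.2 for $M=n$ and $\epsilon=1/n$ has property (P$_n$). By Lemma 4.1, $\mathcal G_n$ is strongly dense. Put $\mathcal G=\bigcap_{n\ge1}\mathcal G_n$.

To prove (a), choose $n\ge\max\{M,1/\epsilon\}$. Each $V\in\mathcal G$ lies in a weakly open set $\mathcal N$ with property (P$_n$), and this gives (2.1) with $T_0=T$.

To prove (b), note that $\mathcal F=\bigcap_{n\ge1}(X\times\mathcal G_n)$, where each $X\times\mathcal G_n$ is weakly open and strongly dense. Given $(z,V)\in\mathcal F$ and $\epsilon>0$, take $\mathcal N$ and $T_0$ from (a) with $M=f(z)+1$. Since $f$ is continuous,

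$$\mathcal U=\{\xi\in X:\ f(\xi)<f(z)+1\}\times\mathcal N$$

is a weak neighborhood of $(z,V)$, and by (a) it has the required property. ∎

## References

1. S. Aizicovici, S. Reich and A. J. Zaslavski, *Most continuous descent methods converge*, Arch. Math. (Basel) **85** (2005), 268–277.
2. S. Aizicovici, S. Reich and A. J. Zaslavski, *A generic convergence theorem for continuous descent methods in Banach spaces*, Preprint ESI 1772, Erwin Schrödinger Institute, Vienna, 2006.
3. S. Aizicovici, S. Reich and A. J. Zaslavski, *Stability of convergent continuous descent methods*, Electron. J. Differential Equations **2007** (2007), No. 32, 1–6.
4. S. Aizicovici, S. Reich and A. J. Zaslavski, *Asymptotic behavior of approximate solutions to evolution equations in Banach spaces*, Z. Anal. Anwend. **28** (2009), 295–303.
5. S. Reich and A. J. Zaslavski, *Generic convergence of descent methods in Banach spaces*, Math. Oper. Res. **25** (2000), 231–242.
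6. S. Reich and A. J. Zaslavski, *The set of divergent descent methods in a Banach space is σ-porous*, SIAM J. Optim. **11** (2001), 1003–1018.
7. S. Reich and A. J. Zaslavski, *Two convergence results for continuous descent methods*, Electron. J. Differential Equations **2003** (2003), No. 24, 1–11.
8. S. Reich and A. J. Zaslavski, *Asymptotic behavior of continuous descent methods with a convex objective function*, J. Convex Anal. **27** (2020), 557–564.
9. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. **1364**, Springer, Berlin, 1993.
10. N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.
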